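# The Learning Power of Computable Belief Revision

Claude

*Autonomous unpublished manuscript*

**Abstract**

The revision operators of Spohn, of Darwiche and Pearl, and of Goldszmidt and Pearl have a parameter $\alpha$ that controls how far refuted possibilities are boosted. Kelly found that the Darwiche–Pearl operator has full learning power already at $\alpha=2$. This paper shows that no finite boost is enough for an agent who must compute what it believes. The data are the successive bits of an infinite stream. An agent counts as computable if a program enumerates its predictions on all data, and its beliefs about finitely many outcomes on the data that the problem allows. For each of the three operators, with arbitrary ordinal-valued initial states, computable agents can solve every problem that a machine can solve with $k$ mind changes if and only if $k<\alpha$. Full learning power therefore arrives only at $\alpha=\omega$. More generally, no AGM operator that obeys the first Darwiche–Pearl postulate, and keeps a fixed set of possible worlds at finite ranks, is complete for computable agents.

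## 1 Introduction

An agent who revises conservatively does not discard a refuted possibility. It only makes that possibility less plausible, and later surprises may bring it back. Kelly [12] [13] showed that this can prevent learning, and asked how large a change reliable inquiry requires. His answer was encouraging. Spohn's operator [22] and the "ratchet" of Darwiche and Pearl [9] fail on very simple problems when their boost is 1. With boost 2, both climb his whole hierarchy of tail reversal problems, and the ratchet solves every solvable identification problem.

That completeness theorem does not require that anyone be able to calculate what the agent believes. Neither do the later universality theorems of Baltag, Gierasimczuk and Smets [2] [3], or the analysis of minimal revision in [1]. Yet Kelly proposed learning power as a constraint on methods that are to be implemented. It is therefore natural to ask how large a change is required if a *computable* agent is to learn whatever a machine can learn.

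I answer this question exactly for Boolean data streams, under the notion of computability defined in Section 3. For the operators of Spohn, of Darwiche and Pearl, and of Goldszmidt and Pearl [11], boost $\alpha$ suffices for all problems that machines solve with $k$ mind changes just in case $k<\alpha$. The single threshold at 2 gives way to an infinite hierarchy, and the three operators break down at the same level. Moreover, a new operator cannot remove the difficulty if it respects the AGM rule and the first Darwiche–Pearl postulate and keeps its possible worlds at finite ranks.

It is known that a norm can be harmless for ideal learners and restrictive for computable ones. Osherson, Stob and Weinstein [18] showed this for a form of Bayesianism, Kelly and Schulte [14] for consistency with the data, and Belot [4] examines learning by enumeration. Martin and Osherson [15] study inquiry by revision of belief bases. Sauerwald and Beierle [21] show that Darwiche–Pearl revision can simulate Turing machines, which is a different question from what it can learn. To my knowledge, none of this work determines the computable learning power of the standard iterated operators. The restriction found here is due specifically to the size of the change, since the same operators are complete when their boost is infinite.

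Sections 2 and 3 describe the agents and the learning paradigm, and Section 4 introduces the test problems. The negative and positive results follow. All proofs are in the Appendix.

## 2 Iterated Belief Revision

A *world*, or *stream*, is an infinite sequence of 0s and 1s. Write $z$ for the everywhere 0 stream and $e|n$ for the first $n$ entries of $e$. Finite strings are denoted by $\sigma,\pi,\eta,\gamma$, and $\preceq$ is the prefix relation. Let

$$[n,b]=\{w:w(n)=b\},\qquad [\sigma]=\{w:\sigma\preceq w\}.$$

To receive $\sigma$ is to revise successively by the data $[0,\sigma(0)],[1,\sigma(1)],\ldots$.

An *agent* has a fixed nonempty set $D$ of worlds that it regards as possible. A string is *admissible* if each of its data holds in some member of $D$. For each admissible $\sigma$ the agent has a total preorder $\le_\sigma$ on $D$, lower worlds being more plausible. Its *belief state* $B(\sigma)$ is the set of minimal worlds, which is assumed to be nonempty. Whenever $\sigma b$ is admissible and $E=[|\sigma|,b]$, two conditions are required:

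- **(AGM)** $B(\sigma b)$ is the set of $\le_\sigma$-minimal members of $D\cap E$.
- **(C1)** $\le_{\sigma b}$ and $\le_\sigma$ agree on $D\cap E$.

Condition (C1) is the first postulate of Darwiche and Pearl [9]. Throughout the paper, "agent" includes these assumptions. Examples are given by Boutilier's natural revision [6], which moves only the best $E$-worlds to the bottom, and by lexicographic revision [22] [17], which moves all $E$-worlds below all others.

A *level* is an equivalence class of the preorder. An agent has *finite ranks* if, in every state, each world in $D$ has only finitely many levels below it. In the revision from $\sigma$ to $\sigma b$, an $E$-world $v$ *overtakes* $w$ if

$$w\le_\sigma v\quad\text{and}\quad v<_{\sigma b}w.$$

Say that *$k$ levels overtake* $w$ if it is overtaken by $E$-worlds from $k$ different levels. This measures the size of a change without using numerical ranks.

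A *ranking* is a map $r$ from $D$ to the ordinals that takes the value 0. Let $r(E)$ be its least value on $D\cap E$. For $w\in D\cap E$, let $r(w|E)=-r(E)+r(w)$, the unique $\xi$ with $r(E)+\xi=r(w)$. Fix an ordinal $\alpha\ge1$. An *$\alpha$-operator* is any rule $*$ such that

$$(r*E)(w)=r(w|E)\ \text{ if } w\in E,\qquad \alpha\le (r*E)(w)\le r(w)+\alpha\ \text{ if } w\notin E.$$

The three parametrized operators in [12] are of this kind.

| Operator | Source | New rank of a refuted world $w$ |
|---|---|---|
| $*_{A,\alpha}$ | Goldszmidt and Pearl, as generalized in [12] | $\alpha$ |
| $*_{J,\alpha}$ | Spohn | $r(w\mid D-E)+\alpha$ |
| $*_{R,\alpha}$ | Darwiche and Pearl | $r(w)+\alpha$ |

An initial ranking $r$ and an $\alpha$-operator determine an agent, whose ranking after $\sigma$ is written $r_\sigma$.

## 3 A Computable Learning Paradigm

A *problem* is a set $P$ of streams. As in [12], an agent *identifies* $P$ if, for each $e\in P$, we have $B(e|n)=\{e\}$ for all but finitely many $n$.

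Outcome $b$ is *expected* at $\sigma$ if $B(\sigma)\subseteq[|\sigma|,b]$, and in that case the other outcome is *surprising*. The agent *remembers* at $\sigma$ if $B(\sigma)\subseteq[\sigma]$. It *commits to $b$* at $\sigma$ if $B(\sigma)\subseteq[\sigma b]$, so that it both remembers the past and expects $b$.

The standard of comparison is Gold's [10]. Let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering of the partial computable functions. A *machine* $M$ is a partial computable map from strings to programs or to the symbol "?". It *identifies* $e$ if it is defined on every prefix of $e$ and its outputs converge to one program for $e$. A *mind change* is a stage $n$ with $?\ne M(e|n)\ne M(e|(n+1))$, as in [8]. A problem is *machine solvable (with $k$ mind changes)* if one machine identifies all its members (with at most $k$ mind changes on each).

A machine that conjectures a program can derive the consequences of its conjecture, though it may be unable to decide what fails to follow. I ask the same of a revising agent. Call a proposition *finitary* if it depends on only finitely many outcomes.

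1. An agent *computes its beliefs on $P$* if there is a recursively enumerable set of pairs $(\sigma,\phi)$ with the following property. If $\sigma$ is a prefix of a member of $P$ and $\phi$ is finitary, then $(\sigma,\phi)$ is listed just in case $B(\sigma)\subseteq\phi$.
2. An agent *computes its predictions* if there is a recursively enumerable set of strings that, for each admissible $\sigma$, contains $\sigma b$ just in case $b$ is surprising at $\sigma$.

An agent *computably identifies* $P$ if it identifies $P$ and satisfies both conditions. Both hold whenever the agent's finitary beliefs are recursively axiomatizable uniformly in the data. Neither the initial state nor the operator is required to be computable, which strengthens the negative results.

An operator *can computably identify* $P$ if some initial state yields an agent that does so. It is *computably complete* if it can computably identify every machine solvable problem.

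## 4 Learning from Announcements

To *reverse the tail* of a stream at $n$ is to flip all its entries from position $n$ on. Kelly's problem $G^k(z)$ consists of the results of applying at most $k$ tail reversals to the baseline $z$.

Suppose instead that the baseline is announced at the start of inquiry, by a header $0^i1$ that names program $i$. For each total Boolean $\varphi_i$, let $t_i$ be $\varphi_i$ with its first $i+1$ entries replaced by $0^i1$. Define

$$T^k=\{\text{results of at most $k$ tail reversals of some $t_i$, at positions beyond } i\},\qquad T^\omega=\bigcup_{k<\omega}T^k.$$

These problems are easy. A machine waits for the header, runs the announced program, and conjectures that no reversals remain beyond those already seen. This solves $T^\omega$, and it solves $T^k$ with $k$ mind changes. By conjecturing $z$ while it waits, the machine also solves $T^\omega\cup\{z\}$.

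The header could equally well name a method of inquiry. Let $M_j$ be $\varphi_j$, with its inputs and outputs read as codes, and define

$$V^k=\{e: \text{for some } j,\ 0^j1\preceq e \text{ and $M_j$ identifies $e$ with at most $k$ mind changes}\}.$$

A machine that waits for the header and then defers to $M_j$ solves $V^k$ with $k$ mind changes.

Once these machines have read the header, they ignore every other announcement that might have been made. A conservative reviser cannot do so. A rival world may conflict with the data only near the beginning, and is then only finitely penalized. To keep it from returning, the agent must avoid being surprised too often by data that fit it. So the agent's predictions have to take account of programs that have already been refuted.

## 5 Negative Results

The first result covers every agent with finite ranks, however large or variable its boosts may be. Let $T^\omega_{\rm poly}$ be the part of $T^\omega$ generated by those $\varphi_i$ whose $n$th value is computable in time polynomial in $n$.

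**Proposition 1** *Consider an agent with finite ranks.*

1. *If it identifies $T^\omega$, then it does not compute its beliefs on $T^\omega$.*
2. *Suppose it identifies $T^\omega_{\rm poly}$, and let $\varphi_j=z$. Then no polynomial time algorithm decides, for strings $\sigma\succeq0^j1$, whether the agent commits to 0 at $\sigma$.*

Part 2 shows that the difficulty does not depend on programs that fail to halt. The refuted alternatives impose a computational cost even after the announced baseline has turned out to be trivial.

Kelly's framework also permits transfinite initial ranks, and one might hope to use them to keep rival announcements apart. The next result rules this out.

**Proposition 2** *Suppose an agent with a well-founded initial preorder identifies $T^\omega\cup\{z\}$ and computes its beliefs on that problem. Then, in some revision by an expected datum, infinitely many levels overtake a single world.*

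Such an agent must sometimes make an infinite change on being told something it already believes, no matter how radically it responds to surprises. An $\alpha$-operator with finite $\alpha$ never does this. On an expected datum, the worlds that overtake $w$ have ranks in the interval $[r(w),r(w)+\alpha)$.

There is also a quantitative bound for all agents, including those whose preorders are not well-founded.

**Proposition 3** *Let $k\ge1$. If an agent computably identifies $V^k$, then in some revision from $\sigma$ to $\sigma b$, at least $k$ levels overtake a world in $B(\sigma)$.*

For $\alpha$-operators this excludes $k>\alpha$. The exact breaking point is one step lower.

**Proposition 4** *Let $*$ be an $\alpha$-operator, where $1\le\alpha<\omega$.*

1. *The operator $*$ cannot computably identify $V^\alpha$, whatever ordinal-valued initial ranking is used.*
2. *If the initial ranks are natural numbers, then the resulting agent cannot both identify $T^\alpha$ and compute its beliefs on $T^\alpha$.*

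The proof passes from one announcement to another by changing a single bit of the header. Each passage can lower the relevant rank by at most $\alpha-1$. Within each announcement, $\alpha$ reversals raise it by at least $\alpha$. The net gains accumulate until they contradict a bound on the ranks.

## 6 Positive Results

**Proposition 5** *Let $*$ be an $\alpha$-operator.*

1. *If $k<\alpha$, then $*$ can computably identify every problem that is machine solvable with $k$ mind changes.*
2. *If $\alpha$ is infinite, then $*$ is computably complete. So is lexicographic revision.*

*In each case natural number initial ranks suffice. Except when $\alpha=k+1$ in part 1, the agent constructed also has uniformly recursively enumerable finitary beliefs on all data.*

In the borderline case $\alpha=k+1$, the agent may forget the past after receiving data that the problem excludes. This is why the two computability conditions were stated separately.

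Propositions 4 and 5 together give the main result.

**Theorem** *Let $*$ be any $\alpha$-operator, such as $*_{A,\alpha}$, $*_{J,\alpha}$ or $*_{R,\alpha}$. Allow arbitrary ordinal-valued initial rankings, and consider problems consisting of Boolean streams.*

1. *For each $k<\omega$, the operator $*$ can computably identify every problem that is machine solvable with $k$ mind changes if and only if $k<\alpha$.*
2. *The operator $*$ is computably complete if and only if $\alpha$ is infinite.*

Since $V^\beta\subseteq V^k$ for $\beta\le k$, the problem $V^k$ can be computably identified with boost $k+1$ and with no smaller boost.

It remains to say where small boosts retain their power. The following is an effective version of Kelly's completeness argument, based on his Hamming rankings [12] [13].

**Proposition 6** *Let $P\subseteq\{f_0,f_1,\ldots\}$. There is a natural number ranking with which $*_{R,\alpha}$ for $2\le\alpha<\omega$, and $*_{J,\alpha}$ for $3\le\alpha<\omega$, identify $P$. If $f_j(n)$ is a computable function of $(j,n)$, then the finitary beliefs of these agents are decidable.*

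Every machine solvable problem is countable. For these operators, therefore, the failures in Section 5 are due entirely to the demand that beliefs be computed.

## 7 Discussion

For ideal agents, the ratchet with boost 2 is complete, while $*_{A,\alpha}$ fails at a finite level of the tail reversal hierarchy for every finite $\alpha$ [12]. For computable agents, the worst case guarantees of the two coincide. Each unit of boost pays for one more conjecture, and an unlimited supply of conjectures requires an infinite boost.

The results also expose a failure of modularity. The proof of Proposition 1(1) uses only $T^0$ and the finite variants of a single $t_j$ that keep its header. By Propositions 5 and 6, the ratchet with boost 2 can computably identify each of these problems. A machine can combine the two solutions by reading the header. No computable agent with finite ranks can combine them.

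Several questions are left open. Proposition 4(2) assumes natural number ranks, and I do not know whether transfinite ranks move the breaking point on the particular hierarchy $T^k$. The Theorem settles which levels of the mind change hierarchy an operator covers entirely, but does not characterize the individual problems it can solve. It would also be useful to know the corresponding exchange rate when both computation and convergence must be fast.

## Appendix: Proofs

### A.1 Preliminaries

Conditions (C1) and (AGM) respectively give the following facts.

- **(a)** If $v,w\in D$ both agree with an admissible $\sigma$ at positions $m,\ldots,|\sigma|-1$, then they are ordered alike at $\sigma|m$ and at $\sigma$.
- **(b)** If $b$ is not surprising at an admissible $\sigma$, then $\sigma b$ is admissible and $B(\sigma b)=B(\sigma)\cap[|\sigma|,b]$.

If an agent identifies $P$, then $P\subseteq D$. Along each member of $P$, the agent commits to the true next outcome at all but finitely many stages.

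I use Case's operator recursion theorem [7] in the following form. For each partial computable $\psi$ and each $\ell$, there is a $c$ such that $\varphi_c$ is total and strictly increasing, has values at least $\ell$, and satisfies $\varphi_{\varphi_c(a)}(x)=\psi(c,a,x)$. Thus a construction may know in advance an infinite increasing list of *controlled* indices, whose behavior it then dictates.

**Lemma 1** *Let $x$ be a stream and let $m\le n_1<n_2<\cdots$ be a finite or infinite sequence. Suppose the agent commits to $1-x(n_t)$ at each $x|n_t$, and choose $u_t\in B(x|n_t)$. Then $u_1,u_2,\ldots$ is strictly increasing at every prefix of $x|m$. Also, $u_t<_{x|m}w$ for every $w\in D$ that agrees with $x$ from position $m$ on.*

*Proof.* Both $u_{t+1}$ and $w$ have value $x(n_t)$ at $n_t$. They therefore lie outside $B(x|n_t)$, and so are strictly above $u_t$ at $x|n_t$. Since $u_t$ and $u_{t+1}$ extend $x|n_t$, fact (a) gives both claims. ∎

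**Lemma 2** *Suppose the agent identifies $P$, and $P$ contains every result of at most $k$ reversals of $v$ at positions $\ge m$. Then there are a string $\sigma\succeq v|m$ and worlds $u_0,\ldots,u_k\in D\cap[v|m]$ such that:*

- *$\sigma$ results from a prefix of $v$ by exactly $k$ reversals, at distinct positions in $[m,|\sigma|)$;*
- *the agent remembers at $\sigma$, and $u_k\in B(\sigma)$;*
- *$u_0,\ldots,u_k$ is strictly increasing at every prefix of $v|m$.*

*If the agent computes its beliefs on $P$, then $\sigma$ can be found effectively from $m$ and a program for $v$.*

*Proof.* Find a prefix of $v$, of length at least $m$, at which the agent commits to the next outcome of $v$. Reverse the tail at that outcome. Find a later such commitment along the new stream, and continue. After the $k$th reversal, let $\sigma$ be the site of one more commitment. Every stream followed lies in $P$, so each search succeeds. Apply Lemma 1 to the stream obtained by reversing once more at $|\sigma|$. ∎

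### A.2 Proof of Proposition 1

The argument combines the diagonalization of Putnam [20] and Gold [10] with the self-describing functions of Blum and Blum [5].

Fix $j$ with $\varphi_j=z$. Every eventually 0 extension of $0^j1$ lies in $T^\omega_{\rm poly}$.

For part 1, suppose the agent computes its beliefs on $T^\omega$. Start with $\sigma_0=0^j1$. Given $\sigma_t$, search for an $n$ such that the agent commits to 0 at $\sigma_t0^n$, and put $\sigma_{t+1}=\sigma_t0^n1$. The search ends because $\sigma_tz$ is identified. The limit $x$ is computable, say $x=\varphi_i$, and it contradicts infinitely many commitments. The world $t_i\in D$ agrees with $x$ from position $i+1$ on. By Lemma 1, infinitely many levels lie below $t_i$ at $x|(i+1)$, which is a contradiction.

For part 2, suppose the algorithm exists. Extend $0^j1$ to a stream $x$ by putting $x(n)=1$ just when the agent commits to 0 at $x|n$. Then $x$ is computable in polynomial time. If $x$ were eventually 0, the agent would eventually commit to 0 along it, contrary to its definition. So $x$ contradicts infinitely many commitments. If $x=\varphi_i$, then $t_i\in T^\omega_{\rm poly}\subseteq D$, and the same contradiction follows. ∎

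### A.3 Proof of Proposition 2

Suppose that in each revision by an expected datum, each world is overtaken by only finitely many levels. Choose $n_0$ such that $B(0^n)=\{z\}$ for all $n\ge n_0$. I construct streams $y_0,y_1,\ldots\in T^0$ that descend strictly in the initial preorder. Kelly [13] uses descending chains against boost 1. Here the chain is built against the agent's program.

*Construction.* Each $y_a$ will be $\varphi_{j_a}$ for a controlled index $j_a\ge n_0$, and will begin with $0^{j_a}1$. Between steps, all streams begun so far have been declared up to a common length $\ell$. Alternate the following two steps, scheduling every pair $(a,m)$ infinitely often in the second.

1. *Begin a stream.* Take an unused controlled index $j\ge\ell$ and begin the next stream with $0^j1$. Extend each older stream by 0s before position $j$ and by a 1 at position $j$.

2. *Attend to $(a,m)$.* Do nothing unless $y_{a+1}$ has been begun and $j_{a+1}<m\le\ell$. Otherwise, let $\pi$ be the string of length $\ell$ that follows $y_{a+1}$ below position $m$ and follows $y_a$ thereafter. Search for an $n\ge\ell$ such that commitments to 0 are listed at both
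$$(y_{a+1}|\ell)\,0^{n-\ell}\qquad\text{and}\qquad \pi0^{n-\ell}.$$
At each step of the search, append a 0 to every begun $y_c$ with $c>a$, and leave $y_0,\ldots,y_a$ alone. When $n$ is found, extend each of $y_0,\ldots,y_a$ by 0s before position $n$ and by a 1 at position $n$. Then pad all begun streams with 0s to a common length greater than $n$.

If a search ran forever, $y_{a+1}$ would be total and eventually 0. Then $y_{a+1}$ and $\pi z$ would both lie in $T^\omega$, so the required commitments would be listed for all large $n$. Hence every search ends, and each $y_a$ is total and lies in $T^0$. Every string extending $0^{j_a}1$ is thus a prefix of a member of $T^\omega$, so all the commitments found are genuine.

*Where neighbors differ.* If $y_a(n)\ne y_{a+1}(n)$, then $y_{a+1}(n)$ is expected at $y_{a+1}|n$. Indeed, a difference before position $j_{a+1}$ occurs at some $n\ge j_a\ge n_0$, where $y_{a+1}$ still follows $z$. Every other difference is created by attending to a pair $(a,m)$, and the first of the two commitments covers it.

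*Descent.* Write $\le$ for the initial preorder, and suppose $y_a\le y_{a+1}$. Choose $m>j_{a+1}$ such that $B(\sigma)=\{y_{a+1}\}$, where $\sigma=y_{a+1}|m$. Let $x$ follow $\sigma$ and then follow $y_a$. Since $(a,m)$ is attended to infinitely often, $x$ contradicts infinitely many commitments. Lemma 1 gives worlds $u_1,u_2,\ldots\in[\sigma]$ that lie at distinct levels at every prefix of $\sigma$ and satisfy $u_t<_\sigma y_a$.

On the other hand, $y_{a+1}\le_\sigma u_t$, so fact (a) gives $y_a\le y_{a+1}\le u_t$. Each $u_t$ therefore overtakes $y_a$ in one of the $m$ revisions along $\sigma$, and infinitely many do so in the same revision. By (C1), the datum in that revision is false of $y_a$. It is then an expected datum, contrary to our supposition.

Thus $y_{a+1}<y_a$ for every $a$, which contradicts well-foundedness. ∎

### A.4 Proof of Proposition 3

Suppose the agent computably identifies $V^k$, where $k\ge1$. The following process drives it into a state in which it remembers the past but leaves a whole cylinder of futures open.

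Let $j$ be a controlled index. The *probe at $j$* declares longer and longer prefixes of a possibly partial stream $g$, starting with $0^j1$. It works in rounds. A round that starts with declared string $\gamma$ has two phases.

1. Append one 0 at each step, until a commitment is listed at some $\sigma$ that extends $\gamma$ and is a prefix of the string declared so far. Call the string $\pi$ declared at that moment a *checkpoint*.
2. Declare nothing, and search the list of surprises for a string $\eta$ that properly extends $\sigma$ and is comparable with $\pi0$. If one is found, declare the longer of $\eta$ and $\pi0$, and start a new round.

For a checkpoint $\pi$, call $\pi1$ its *exit*. Later declarations extend $\pi0$, so the exits are pairwise incomparable.

Define $M_j$ as follows. On data of length $n$, it runs the probe for $n$ steps. If it finds that the data extend an exit, it conjectures the data followed by endless repetition of their last outcome, using a program that depends only on the stream conjectured. Otherwise it conjectures a fixed program for $g$.

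If $g$ is total, it extends no exit, so $g\in V^k$. For every checkpoint $\pi$, the problem $V^k$ also contains each result of at most $k-1$ reversals of $\pi111\ldots$ at positions beyond $|\pi|$.

**Lemma 3** *The probe has a last checkpoint $\pi$. The agent remembers at $\pi$, and $B(\pi)$ meets $[\pi0\eta]$ for every string $\eta$.*

*Proof.* If a first phase ran forever, $g$ would be a member of $V^k$ along which the agent eventually never commits. If there were infinitely many rounds, $g$ would be a member of $V^k$ on which the agent is surprised infinitely often. Both are impossible, so some second phase runs forever.

Let $\sigma$ and $\pi$ belong to that round. Some member of $V^k$ extends $\pi1$, so the commitment listed at $\sigma$ is genuine, and $B(\sigma)\subseteq[\sigma]$. No proper extension of $\sigma$ comparable with $\pi0$ is listed as a surprise. By induction using (b), every such extension $\gamma$ is admissible and satisfies $\emptyset\ne B(\gamma)=B(\sigma)\cap[\gamma]$. Both claims follow. ∎

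To prove Proposition 3, apply Lemma 2 to $\pi111\ldots$, with $m=|\pi|+1$ and $k-1$ reversals. This gives a string $\sigma\succeq\pi1$ at which the agent remembers, and worlds $u_0<_{\pi1}\cdots<_{\pi1}u_{k-1}$ in $[\pi1]$ with $u_{k-1}\in B(\sigma)$. By Lemma 3, some $w\in B(\pi)\cap[\pi0]$ agrees with $\sigma$ beyond position $|\pi|$. Since $w\notin B(\sigma)$, fact (a) gives $u_{k-1}<_{\pi1}w$. So all $k$ worlds overtake $w$ in the revision from $\pi$ to $\pi1$. ∎

### A.5 Proof of Proposition 4

Both problems have members with arbitrarily long headers, so every string $0^n$ is admissible. Let $s_n=r_{0^n}([n,0])$.

**Lemma 4** *Let $n_0$ and the ordinal $\lambda$ satisfy $s_n+\lambda=\lambda$ for all $n\ge n_0$, and put $q=r_{0^{n_0}}$. Suppose the agent remembers at $\sigma\succeq0^\ell$, and $u\in B(\sigma)$ has $q(u)\ge\lambda$. Let $\sigma'$ result from $\sigma$ by changing $d\ge1$ entries at positions in $[n_0,\ell)$ to 1. Then every $v\in D\cap[\sigma']$ satisfies*

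$$q(v)+\alpha d>q(u).$$

*Proof.* If $\xi\ge\lambda$ and $n\ge n_0$, then $s_n+\xi=\xi$, so $-s_n+\xi=\xi$. Hence $r_{0^\ell}(u)=q(u)$. Between $0^{n_0}$ and $0^\ell$, the rank of $v$ rises by at most $\alpha$ at each of $d$ steps and does not rise at the others. So $r_{0^\ell}(v)\le q(v)+\alpha d$. Finally, $v\notin B(\sigma)$, so fact (a) gives $r_{0^\ell}(u)<r_{0^\ell}(v)$. ∎

**Part 1.** Suppose the agent computably identifies $V^\alpha$.

*Step 1: a bound on the ranks.* Call an ordinal $h$ a *bound at $n$* if every finite string is displayed, starting at position $n$, by some world $w\in D$ with $r_{0^n}(w)\le h$.

Suppose $\pi\succeq0^n$ is the last checkpoint of a probe. By (a), the members of $B(\pi)$ have a common rank $\xi$ at $0^n$. A revision raises ranks by at most $\alpha$, so Lemma 3 gives:

$$\xi+\alpha(|\pi|+1)\ \text{ is a bound at }|\pi|+1.\tag{1}$$

In particular, bounds exist. Let $h$ be the least ordinal that is a bound at any position, and let $n_0$ be such a position.

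If $h$ is a bound at $n$, then considering strings that begin with 0 shows that $s_n\le h$ and that $-s_n+h$ is a bound at $n+1$. By minimality, $-s_n+h=h$. Inductively, $s_n+h=h$ for all $n\ge n_0$. Write $h=\lambda+N$, where $\lambda$ is zero or a limit and $N$ is finite. Cancelling the finite term on the right gives $s_n+\lambda=\lambda$. So Lemma 4 applies, with $q=r_{0^{n_0}}$.

If the agent remembers at $\sigma\succeq0^{n_0}$, then

$$q(u)\le h\quad\text{for all }u\in B(\sigma).\tag{2}$$

Indeed, some $w$ with $q(w)\le h$ agrees with $\sigma$ from position $n_0$ on. Since $u\le_\sigma w$, fact (a) gives (2).

*Step 2: a chain of announcements.* Take controlled indices $j_0>j_1>\cdots>j_{N+1}\ge n_0$. Let $M_{j_0}$ be the machine of the probe at $j_0$.

For $c\ge1$, the machine $M_{j_c}$ simulates that probe for as many steps as it has data. It outputs "?" until it finds that

- the data agree with some exit from position $j_0$ through the end of that exit, and
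- after the exit, the data have changed value at least $(c-1)(\alpha+1)$ times.

From then on it conjectures that the last outcome repeats forever, in the same manner as $M_{j_0}$. Here a change of value after the exit $\pi1$ is a position $n>|\pi|$ whose entry differs from the one at $n-1$.

Let $\pi$ be the last checkpoint. For $c\ge1$, the problem $V^\alpha$ contains every stream that has header $0^{j_c}1$, agrees with $\pi1$ at positions $j_0,\ldots,|\pi|$, and afterwards changes value between $(c-1)(\alpha+1)$ and $c(\alpha+1)-1$ times.

*Step 3: exceeding the bound.* For $c=0,\ldots,N+1$, I define a string $\sigma_c\succeq0^{j_c}1$ at which the agent remembers, and a world $w_c\in B(\sigma_c)$ with

$$q(w_c)\ge\lambda+c.$$

For $c\ge1$, the string $\sigma_c$ will agree with $\pi1$ at positions $j_0,\ldots,|\pi|$ and have exactly $c(\alpha+1)-1$ later changes of value.

Take $\sigma_0=\pi$ and any $w_0\in B(\pi)$. By (1) and the minimality of $h$, adding a finite number to $q(w_0)$ yields at least $h$. Since $\lambda$ is zero or a limit, $q(w_0)\ge\lambda$.

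Given $\sigma_c$, change its entry at $j_{c+1}$ to 1, obtaining $\sigma_c'$. Extend $\sigma_c'$ to a stream $v$ by a constant tail. If $c=0$, use 1s. Otherwise use the value opposite to the last entry of $\sigma_c$. Then $v$ has header $0^{j_{c+1}}1$ and changes value $c(\alpha+1)$ times after the exit.

By Step 2, Lemma 2 applies to $v$, with $m=|\sigma_c|+1$ and $\alpha$ reversals. Let $\sigma_{c+1}$ and $u_0,\ldots,u_\alpha$ be the resulting string and worlds, and put $w_{c+1}=u_\alpha$. Since $u_0\in[\sigma_c']$, Lemma 4 gives

$$q(w_{c+1})\ \ge\ q(u_0)+\alpha\ >\ q(w_c)\ \ge\ \lambda+c.$$

This completes the induction. Now $q(w_{N+1})>h$, contradicting (2).

**Part 2.** Suppose the ranks are natural numbers, and that the agent identifies $T^\alpha$ and computes its beliefs on it. Some member of $T^0$ is eventually 0. Along the data $z$, its finite rank eventually drops by $s_n$ at each step $n$. So there is an $n_0$ with $s_n=0$ for all $n\ge n_0$. Lemma 4 applies with $\lambda=0$, and $q$ takes only finite values.

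Given $\ell\ge n_0$ and $N$, we can effectively produce a string $\sigma\succeq0^\ell$, longer than $\ell$, at which the agent remembers and for which some $w\in B(\sigma)$ has $q(w)\ge N$. To do so, take unused controlled indices $j_0>\cdots>j_N\ge\ell$ and put $\pi_0=0^{j_0}1$. For $c=0,\ldots,N$, proceed as follows.

- Declare $\varphi_{j_c}=\pi_cz$, so that $t_{j_c}=\pi_cz$.
- Apply Lemma 2 to this stream, with $m=|\pi_c|$ and $\alpha$ reversals, to find $\sigma_c$.
- If $c<N$, let $\pi_{c+1}$ be $\sigma_c$ with its entry at $j_{c+1}$ changed to 1.

As in Step 3, the $q$-rank of the members of $B(\sigma_c)$ increases strictly with $c$. So $\sigma=\sigma_N$ is as required.

Reserve one further controlled index $j\ge n_0$, and let $\gamma_0=0^j1$. Given $\gamma_t$, of length $\ell$, produce $\sigma$ as above with $N=\alpha\ell+t$. Let $\gamma_{t+1}$ be $\sigma$ with its first $\ell$ entries replaced by $\gamma_t$. This changes between 1 and $\ell$ entries, all in $[n_0,\ell)$. By Lemma 4, every world in $D\cap[\gamma_{t+1}]$ has $q$-rank greater than $t$.

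Let $\varphi_j$ be the limit of the strings $\gamma_t$. Then $\varphi_j=t_j\in T^0\subseteq D$, and its $q$-rank exceeds every natural number. This is a contradiction. ∎

### A.6 Proof of Proposition 5

The idea is to rank streams by the errors of a predictor. The link between partial predictors and identification goes back to Podnieks [19]. See also Merkle and Stephan [16] on isolated branches of trees.

Let $p$ be a partial computable map from strings to $\{0,1\}$. It *errs* on $w$ at $n$ if $p(w|n)$ is defined and differs from $w(n)$. Let $D$ be the set of streams on which $p$ errs finitely often, and let $r(w)$ be the number of errors. Let $c(\sigma)$ count the errors within $\sigma$. Let $C(\sigma)$ be the set of streams that extend $\sigma$ and have no further errors. Every string has an error-free continuation, so $C(\sigma)$ is nonempty and is the set of $r$-minimal members of $[\sigma]$.

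The relation $C(\sigma)\subseteq\phi$ is recursively enumerable for finitary $\phi$. To see this, choose $N\ge|\sigma|$ beyond all positions on which $\phi$ depends. The relation holds just in case every extension of $\sigma$ of length $N$ that falsifies $\phi$ contains an error at a position $\ge|\sigma|$.

Also, if $p$ is eventually defined and correct along $e$, then $C(e|n)=\{e\}$ for all large $n$.

*Infinite boost.* If $M$ solves $P$, let $p(\sigma)=\varphi_{M(\sigma)}(|\sigma|)$ whenever this is defined and Boolean. By induction on $\sigma$, each $w\in D\cap[\sigma]$ has rank $r(w)-c(\sigma)$ and every other world has infinite rank. In the inductive step, the new datum has rank 0 or 1, and subtracting this leaves infinite ranks infinite. Hence $B(\sigma)=C(\sigma)$ for all $\sigma$. The same equality holds for lexicographic revision, which keeps unrefuted worlds lowest and in their original order. This proves part 2, and part 1 for infinite $\alpha$.

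*Finite boost.* Suppose $M$ solves $P$ with $k<\alpha$ mind changes. Define $p(\sigma)$ as before, but only when all of the following hold:

- $M$ is defined on every prefix of $\sigma$;
- $M$ has made at most $k$ mind changes along $\sigma$;
- the program $M(\sigma)$ reproduces $\sigma$.

Along any stream, $p$ uses at most $k+1$ programs, and each causes at most one error. So $D$ contains all streams, and $c(\sigma)\le k+1$ always. If $p(\sigma)$ is defined, then the current program has not yet erred, so $c(\sigma)\le k$. Along a member of $P$, the predictor is eventually defined and correct, so $c(\sigma)\le k$ on all its prefixes.

I claim that

$$r_\sigma(w)=r(w)-c(\sigma)\ \text{ if }w\in[\sigma],\qquad r_\sigma(w)\ge\alpha-c(\sigma)\ \text{ otherwise}.$$

This is clear for the empty string. For the step to $\sigma b$, let $s=c(\sigma b)-c(\sigma)$. The least rank in $[\sigma b]$ is $s$. Worlds outside $[\sigma]$ have rank at least $k+1-c(\sigma)\ge s$. So the new datum has rank $s$. Worlds satisfying it descend by $s$, and all others receive rank at least $\alpha$. The claim follows.

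Thus $C(\sigma)\subseteq B(\sigma)$, with equality whenever $c(\sigma)<\alpha$. Equality holds on all prefixes of members of $P$, so the agent identifies $P$ and computes its beliefs on $P$. If $\alpha>k+1$, equality holds on all strings.

In the remaining case $c(\sigma)=\alpha=k+1$, the value $p(\sigma)$ is undefined, so $C(\sigma)$ allows both next outcomes. Hence, on every string, $b$ is surprising just in case $p(\sigma)=1-b$. So the agent computes its predictions. ∎

### A.7 Proof of Proposition 6

Let $d$ be Hamming distance, and put

$$r(w)=\min_j\,\bigl(j+d(w,f_j)\bigr)$$

on the set $D$ of streams for which this is finite. Flipping one entry changes $r$ by at most 1.

For both operators, a revision shifts the satisfying worlds rigidly and the refuted worlds rigidly. It raises the latter by at least 2 relative to the former. For $*_{R,\alpha}$ this is immediate. For $*_{J,\alpha}$, two worlds that differ only at position $n$ are shifted together before the datum about $n$ arrives. The ranks of that datum and its negation therefore differ by at most 1, and the relative shift is at least $\alpha-1\ge2$.

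Suppose $w\in D$ conflicts with $\sigma$ at $m\ge1$ positions, and let $w'$ be the result of correcting them. Then $r_\sigma(w)-r_\sigma(w')\ge2m-m>0$. So the agent always remembers. By (a), $B(\sigma)$ consists of the $r$-minimal extensions of $\sigma$. Writing $n=|\sigma|$, these are the streams that follow $\sigma$ and then follow some $f_j$ for which $j+d(\sigma,f_j|n)$ is least. Only indices $j\le n$ can qualify, which gives decidability for a uniformly computable family.

On the stream $f_i$, an index $j$ can qualify only if $j+d(f_i|n,f_j|n)\le i$. For all large $n$, each of the finitely many $f_j$ that still satisfy this inequality agrees with $f_i$ from position $n$ on. Hence $B(f_i|n)=\{f_i\}$. ∎
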